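# Two-Valued Typical Ranks of Three-Sliced Arrays That Need More Components Than Their Largest Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stegeman (2007) explained degenerate Candecomp/Parafac (CP) solutions for the three-sliced arrays then known to have a typical rank $\{m,m+1\}$. For all of these arrays, $m$ equals the largest dimension. We ask whether the typical rank can stay two-valued when slices are deleted, so that $m$ exceeds all three dimensions. We prove that it does in two infinite families. For every $q\ge 20$, real $(2q-2)\times q\times 3$ arrays have typical rank $\{2q-1,2q\}$, and real $(2q-4)\times q\times 3$ arrays have typical rank $\{2q-2,2q-1\}$. Several smaller values of $q$ are covered as well. The arrays of the higher rank are built from perturbed sums of $8\times4\times3$ arrays of rank 9. A separate argument shows that $4\times3\times3$ arrays have typical rank $\{5,6\}$. For this last size we also prove that CP with five components has no optimal solution on an open set of arrays.

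*Key words:* Candecomp, Parafac, three-way arrays, typical rank, degenerate solutions, quaternions.

## 1. Introduction

The CP model (Carroll & Chang, 1970; Harshman, 1970) approximates a real three-way array $\underline{\mathbf X}$, in the least squares sense, by a sum

$$\underline{\mathbf Y}=\sum_{i=1}^{R}\mathbf a_i\circ\mathbf b_i\circ\mathbf c_i \tag{1.1}$$

of $R$ outer products. The rank of an array is the least $R$ for which it has the form (1.1) with real vectors. We write $\mathcal D_R$ for the set of arrays of rank at most $R$. The *typical rank* of a size is the set of rank values that occur on sets of positive volume. We consider *three-sliced* arrays, of size $p\times q\times3$.

If the typical rank is $\{m,m+1\}$, then $m$ components give a perfect fit on one set of positive volume and fail to do so on another. On the second set a best fit need not exist, and the components then diverge. Stegeman (2007) analysed this for $5\times3\times3$ and $8\times4\times3$ arrays and for two sizes with symmetric slices. He offered his framework for use on further arrays with a two-valued typical rank, once these were found.

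His cases have one feature in common: $m$ is the number of slices along the longest mode. The array then has rank $m$ exactly when the span of these slices has a basis of real rank-1 matrices. Hence the higher rank comes from a shortage of real solutions to one system of equations, which the array determines.

Now delete a slice, or a few, so that $m$ is larger than every dimension. The span of the slices must first be enlarged, and in the sizes considered below there is a continuum of ways to do so. A two-valued typical rank would require that *every* enlargement has too few real solutions, and that this persists under all small perturbations of the array. Can this happen, and is it more than an accident of small sizes? This is the question we answer.

## 2. Three-Sliced Arrays with a Two-Valued Typical Rank

Deciding which sizes have more than one typical rank is a well-known open problem. The systematic results concern $I\times J\times K$ arrays with $I\ge (J-1)(K-1)+1$, where the smallest typical rank is $I$. They are due to Ten Berge (2000, 2004), Friedland (2012), Sumi, Miyazaki, and Sakata (2017a, 2017b), and Breiding, Eggleston, and Rosana (2024). For three slices this is the range $p\ge 2q-1$.

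Below this range, an isolated example follows from uniqueness. A generic complex $5\times4\times3$ array has exactly one decomposition with six components (Hauenstein, Oeding, Ottaviani, & Sommese, 2019), and for a real array this decomposition need not be real. Bernardi, Blekherman, and Ottaviani (2018) use the same mechanism for symmetric arrays. We know of no earlier infinite family of three-way sizes with several typical ranks that all exceed the largest dimension.

Our main result gives two such families.

**Theorem 2.1.** *Let $s\in\{1,2\}$, let $e\in\{0,1,2,3\}$ be the remainder of $q$ modulo 4, and suppose that*

$$sq>6s^2+e(e+2s). \tag{2.1}$$

*Then real $(2q-2s)\times q\times3$ arrays have typical rank $\{2q-s,\;2q-s+1\}$.*

Condition (2.1) holds for all $q\ge20$. It also holds for $q=8,12,13,16,17,18$ when $s=1$, and for $q=16,17$ when $s=2$. For example, $14\times8\times3$ arrays have typical rank $\{15,16\}$.

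The smallest member of the first family is not covered by (2.1), but it can be treated directly.

**Theorem 2.2.**

(I) *Real $4\times3\times3$ arrays have typical rank $\{5,6\}$.*

(II) *There is a nonempty open set of $4\times3\times3$ arrays of rank 6 for which CP with $R=5$ has no optimal solution. For these arrays, the largest norm of a component tends to infinity along any sequence of CP solutions whose objective value tends to the infimum.*

Breiding et al. (2024, Section 2) list 5 as the only typical rank of this size. Part (I) corrects that entry. Table 1 places the results next to the known cases.

**Table 1.** Three-sliced arrays with typical rank $\{m,m+1\}$.

| Size | Condition | $m$ | $m$ minus largest dimension | Source |
|---|---|---|---|---|
| $2q\times q\times3$ | $4\mid q$ | $2q$ | 0 | Sumi et al. (2017a) |
| $(2q-1)\times q\times3$ | $q\ge3$ | $2q-1$ | 0 | Sumi et al. (2017b) |
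| $4\times3\times3$ | | 5 | 1 | Theorem 2.2 |
| $(2q-2)\times q\times3$ | (2.1), $s=1$ | $2q-1$ | 1 | Theorem 2.1 |
| $(2q-4)\times q\times3$ | (2.1), $s=2$ | $2q-2$ | 2 | Theorem 2.1 |

Section 3 sets up the analysis, and Section 4 proves Theorem 2.2. Section 5 contains the main step of Theorem 2.1, namely that $2q-s$ components do not always suffice. Section 6 supplies the remaining bounds, and Section 7 discusses the results.

## 3. Framework of Analysis

Let $\mathbf Y_1,\dots,\mathbf Y_p$ be the $q\times3$ slices of $\underline{\mathbf Y}$, and let $\mathcal L$ be their span. For $R\le3q$, it is immediate from (1.1) that $\underline{\mathbf Y}\in\mathcal D_R$ if and only if $\mathcal L$ is contained in the span of $R$ linearly independent real matrices $\mathbf b_i\mathbf c_i^{\mathrm T}$.

It is convenient to describe $\mathcal L$ by equations. Put $n=3q-p$, and let $\mathbf M=(\mathbf M_1,\mathbf M_2,\mathbf M_3)$ be a triple of $n\times q$ matrices. The triple defines the linear map

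$$\mathbb R^{q\times3}\to\mathbb R^n,\qquad [\mathbf w_1|\mathbf w_2|\mathbf w_3]\mapsto\textstyle\sum_j\mathbf M_j\mathbf w_j .$$

This map sends $\mathbf b\mathbf c^{\mathrm T}$ to $\mathbf M(\mathbf c)\mathbf b$, where $\mathbf M(\mathbf c)=\sum_jc_j\mathbf M_j$. If it is onto, its kernel has dimension $p$. By the *rank of* $\mathbf M$ we then mean the rank of an array whose slices are a basis of the kernel.

Arrays with independent slices and surjective triples both map submersively onto the set of $p$-dimensional subspaces. So a rank value has positive volume among arrays if and only if it has positive volume among triples.

For $n\ge q+2$, define

$$\mathcal R=\{\mathbf M:\ \mathbf M\text{ is onto, and }\mathbf M(\mathbf c)\mathbf b\ne\mathbf 0\text{ for all real }\mathbf b\neq\mathbf 0,\ \mathbf c\ne\mathbf 0\}. \tag{3.1}$$

This set is open. Its complement has zero volume, because rank-1 matrices up to scale form a family of dimension $q+1$, and each imposes $n$ linear conditions on $\mathbf M$.

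We use the following known facts.

**(F1)** For $q\ge3$, the value $2q-1$ is a typical rank of $(2q-1)\times q\times3$ arrays, and no typical rank of these arrays exceeds $2q$ (Sumi et al., 2017a; Breiding et al., 2024, Theorem 1.2).

**(F2)** For $q\ge3$, almost every subspace of $\mathbb R^{q\times3}$ of dimension $2q-1$ has the following property. If it contains $2q-1$ pairwise nonproportional real rank-1 matrices, then it is spanned by real rank-1 matrices (Breiding et al., 2024, Proposition 3.2).

**(F3)** The boundary of a semialgebraic set has zero volume. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic function is $C^1$ outside a closed set of zero volume. On each line parallel to a coordinate axis it is piecewise continuous and monotone, with a number of pieces bounded independently of the line (van den Dries, 1998).

**Lemma 3.1.** *For $q\ge3$, the smallest typical rank of $(2q-2)\times q\times3$ arrays is $2q-1$, and no typical rank exceeds $2q$.*

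*Proof:* Deleting a slice is a surjective linear map that does not increase the rank. By (F1), the rank is therefore at most $2q$ almost everywhere, and at most $2q-1$ on an open set. The set $\mathcal D_R$ has dimension at most $R(p+q+1)$. For $R=p=2q-2$ this is less than $3pq$. □

## 4. Fitting CP to $4\times3\times3$ Arrays

Let $\mathcal R_0$ be the open set of $4\times3\times3$ arrays for which no nontrivial *complex* combination of the four slices has rank at most 1. Let $\mathcal S$ be the closure of $\mathcal D_5$.

Up to scale, the complex $3\times3$ matrices of rank 1 form a smooth projective variety of dimension 4 and degree 6 (Harris, 1992, Example 18.15). Suppose $\underline{\mathbf Y}\in\mathcal R_0$, and let $\Lambda\supset\mathcal L$ be a subspace of dimension 5. The intersection of $\Lambda$ with this variety is finite, since a projective curve in $\Lambda$ would meet the hyperplane $\mathcal L$. It therefore consists of six points counted with multiplicity, and these points depend continuously on $\Lambda$.

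Let $\underline{\mathbf Z}(\tau)$ be the array whose slices are $\operatorname{diag}(1,1,\tau)$ and a fixed basis of the skew-symmetric matrices. The array $\underline{\mathbf Z}(1)$ encodes the inner product and the cross product on $\mathbb R^3$.

**Lemma 4.1.**

(i) *$\underline{\mathbf Z}(1)$ and $\underline{\mathbf Z}(-1)$ lie in the same connected component of $\mathcal R_0$.*

(ii) *$\underline{\mathbf Z}(1)\notin\mathcal S$ and $\underline{\mathbf Z}(-1)\in\mathcal D_5$.*

(iii) *Every array in $\mathcal R_0\cap\mathcal D_5$ is an interior point of $\mathcal D_5$.*

*Proof:* We start with (i). The symmetric part of a rank-1 matrix has rank 1 or 2. Hence $\underline{\mathbf Z}(\tau)\in\mathcal R_0$ for $\tau\ne0$. For a real rank-1 matrix, the symmetric part is not semidefinite of rank 2. So the whole path $\underline{\mathbf Z}(\tau)$ lies in the open set $\mathcal R_1$ of arrays with no nontrivial *real* combination of rank at most 1.

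An array in $\mathcal R_1\setminus\mathcal R_0$ has a combination $\sum z_k\mathbf Y_k$ of rank at most 1, where $\mathbf z$ has independent real and imaginary parts. For fixed $\mathbf z$, this is a condition of real codimension 8. Up to scale, $\mathbf z$ has six real parameters. Thus $\mathcal R_1\setminus\mathcal R_0$ has codimension at least 2, and its removal does not disconnect a component of $\mathcal R_1$. This proves (i).

Next we prove (ii). Suppose arrays in $\mathcal D_5$ converge to $\underline{\mathbf Z}(1)$. Their slices lie in subspaces $\Lambda_k$ spanned by five independent real rank-1 matrices. A subsequence of the $\Lambda_k$ converges to a subspace $\Lambda$ spanned by $\mathbf I$, the skew-symmetric matrices, and a symmetric matrix $\mathbf T$ that is not a multiple of $\mathbf I$.

The largest or the smallest eigenvalue of $\mathbf T$ is simple. Subtracting it shows that $\Lambda$ contains a semidefinite matrix $\mathbf b\mathbf b^{\mathrm T}+\mathbf c\mathbf c^{\mathrm T}$ of rank 2. The complex span of $\Lambda$ then contains $(\mathbf b+\mathrm i\mathbf c)(\mathbf b-\mathrm i\mathbf c)^{\mathrm T}$ and its conjugate. These are two non-real points among the six. So $\Lambda_k$ has at most four real points for large $k$, a contradiction.

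Now let $\mathbf e_1,\mathbf e_2,\mathbf e_3$ be the unit vectors. Consider the matrices $(\mathbf b\pm\mathbf c)(\mathbf b\mp\mathbf c)^{\mathrm T}$ for $(\mathbf b,\mathbf c)$ equal to $(\mathbf e_1,\mathbf e_2)$, $(\sqrt2\mathbf e_1,\mathbf e_3)$, and $(\sqrt2\mathbf e_2,\mathbf e_3)$. Their span has dimension 5. It is generated by the skew-symmetric matrices, $\operatorname{diag}(2,0,-1)$, and $\operatorname{diag}(0,2,-1)$, so it contains the slices of $\underline{\mathbf Z}(-1)$. This proves (ii).

For (iii), write $\underline{\mathbf Y}$ as in (1.1), with five independent matrices $\mathbf b_i\mathbf c_i^{\mathrm T}$ spanning $\Lambda$. Any four of the $\mathbf a_i$ are independent. Indeed, a nonzero vector orthogonal to four of them would give a combination of slices of rank at most 1.

At least four of the five points $\mathbf b_i\mathbf c_i^{\mathrm T}$ have multiplicity one. At such a point, $\Lambda$ and the tangent space $\mathcal T_i=\{\mathbf b_i\mathbf c^{\mathrm T}+\mathbf b\mathbf c_i^{\mathrm T}\}$ together span $\mathbb R^{3\times3}$.

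Let $\underline{\mathbf E}$ be orthogonal to the image of the derivative of (1.1). Then $\sum_k a_{ik}\mathbf E_k$ is orthogonal to $\Lambda+\mathcal T_i$, so it vanishes for four values of $i$. Hence $\underline{\mathbf E}=\underline{\mathbf O}$. The derivative is therefore onto, and (iii) follows. □

*Proof of Theorem 2.2:* Statement (I) follows from Lemma 3.1 and Lemma 4.1(ii).

By Lemma 4.1(i) and (ii), the set $\mathcal R_0$ contains a boundary point $\underline{\mathbf Z}$ of $\mathcal S$. Choose $\delta>0$ such that the ball of radius $2\delta$ around $\underline{\mathbf Z}$ lies in $\mathcal R_0$. The arrays $\underline{\mathbf X}\notin\mathcal S$ at distance less than $\delta$ from $\underline{\mathbf Z}$ form a nonempty open set. By (I) and (F3), it has a nonempty open subset on which the rank is 6.

An optimal CP solution for such an $\underline{\mathbf X}$ would be a nearest point of $\mathcal S$. It would thus be a boundary point of $\mathcal S$ lying in $\mathcal R_0\cap\mathcal D_5$, which Lemma 4.1(iii) excludes. Finally, a minimizing sequence cannot have a subsequence with bounded components, since a limit point would be optimal (compare Krijnen, Dijkstra, & Stegeman, 2008). This proves (II). □

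## 5. Arrays for Which $2q-s$ Components Do Not Suffice

In this section $s$, $q$, and $e$ satisfy (2.1), and

$$p=2q-2s,\qquad m=2q-s,\qquad n=q+2s .$$

Let $\mathbf H_1,\mathbf H_2,\mathbf H_3$ be the matrices of left multiplication by the three imaginary units on a direct sum of $(q-e)/4$ copies of the quaternions. With $\varepsilon_{jkl}$ the alternating symbol,

$$\mathbf H_j\mathbf H_k=-\delta_{jk}\mathbf I+\textstyle\sum_l\varepsilon_{jkl}\mathbf H_l. \tag{5.1}$$

For a single copy, the triple $(\mathbf H_1,\mathbf H_2,\mathbf H_3)$ describes an $8\times4\times3$ array with no real rank-1 matrix in the span of its slices. Such matrices were used in the range $p\ge2q-1$ by Miyazaki, Sumi, and Sakata (2011). We consider the $n\times q$ matrices

$$\mathbf M_j=\begin{bmatrix}\mathbf H_j&\mathbf O\\ \mathbf O&\mathbf O\end{bmatrix}+\eta\,\mathbf N_j,\qquad j=1,2,3, \tag{5.2}$$

where $0<\eta\le1$ and $\mathbf N=(\mathbf N_1,\mathbf N_2,\mathbf N_3)$ lies in the cube $[0,1]^{3nq}$.

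The plan is as follows. Where the rank is at most $m$, we select a decomposition and show that its unit vectors $\mathbf c_i$ must move with speed of order at least $\eta^{-1/2}$ as $\mathbf N$ varies. A bounded semialgebraic function can do this only on a small part of the cube.

Let $\mathcal D$ be the set of $\mathbf M\in\mathcal R$ of rank at most $m$. Let $\mathcal D^*$ be the set of $\mathbf M\in\mathcal R$ for which

$$\mathbf M(\mathbf c_i)\mathbf b_i=\mathbf S\mathbf f_i,\qquad i=1,\dots,m, \tag{5.3}$$

has a solution with the following properties: $\mathbf S$ is an $n\times s$ matrix of rank $s$, the $\mathbf c_i$ are pairwise nonproportional unit vectors, and the $\mathbf b_i\mathbf c_i^{\mathrm T}$ are linearly independent.

**Lemma 5.1.** *The set $\mathcal D\setminus\mathcal D^*$ has zero volume.*

*Proof:* Let the kernel of $\mathbf M\in\mathcal D$ lie in the span of $m$ independent matrices $\mathbf b_i\mathbf c_i^{\mathrm T}$, with unit vectors $\mathbf c_i$. Perturb the $\mathbf c_i$ to pairwise nonproportional unit vectors. Some linear map $g$ of $\mathbb R^{q\times3}$ close to the identity carries the old matrices to the new ones.

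The triple $\mathbf M\circ g^{-1}$ maps the new span onto a space of dimension $m-p=s$. Taking a basis of this space as the columns of $\mathbf S$ shows that $\mathbf M\circ g^{-1}\in\mathcal D^*$. So $\mathcal D$ lies in the closure of $\mathcal D^*$, and (F3) applies. □

Fix $\mathbf M\in\mathcal D^*$ and such a solution of (5.3). Define

$$\mathcal U=\{\mathbf u=(\mathbf u_1,\dots,\mathbf u_m):\ \mathbf u_i\in\mathbb R^n,\ \mathbf u_i^{\mathrm T}\mathbf M(\mathbf c_i)=\mathbf 0,\ \mathbf u_i^{\mathrm T}\mathbf S=\mathbf 0\},$$

$$\mathcal U_0=\{\mathbf u\in\mathcal U:\ \textstyle\sum_i\mathbf f_i\mathbf u_i^{\mathrm T}=\mathbf O\}.$$

For $\mathbf u\in\mathcal U$, let $\mathbf d_i(\mathbf u)\in\mathbb R^3$ have entries $\mathbf u_i^{\mathrm T}\mathbf M_j\mathbf b_i$. It is orthogonal to $\mathbf c_i$. Further, put

$$\|\mathbf d(\mathbf u)\|^2=\sum_i\|\mathbf d_i(\mathbf u)\|^2,\qquad \mathbf P_j(\mathbf u)=\sum_ic_{ij}\mathbf b_i\mathbf u_i^{\mathrm T},\qquad \mathbf u^{(k)}=(c_{1k}\mathbf u_1,\dots,c_{mk}\mathbf u_m).$$

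For $\mathbf u\in\mathcal U_0$, the definitions and (5.3) give

$$\textstyle\sum_j\mathbf M_j\mathbf P_j(\mathbf u)=\mathbf O,\qquad \sum_j\mathbf P_j(\mathbf u)\mathbf M_j=\mathbf O. \tag{5.4}$$

**Lemma 5.2.** *There are $\mathbf u,\mathbf v\in\mathcal U$, not both zero, with the following properties.*

(i) *$\mathbf u,\mathbf v^{(1)},\mathbf v^{(2)},\mathbf v^{(3)}\in\mathcal U_0$.*

(ii) *The lower right $e\times(e+2s)$ block of $\mathbf G=\sum_i\mathbf b_i\mathbf v_i^{\mathrm T}$ is zero.*

(iii) *$\mathbf d_i(\mathbf v)=\mathbf c_i\times\mathbf d_i(\mathbf u)$ for all $i$.*

*Moreover, with $\boldsymbol\Xi=\sum_{j,k,l}\varepsilon_{jkl}\mathbf M_l\mathbf P_j(\mathbf u)\mathbf M_k$, we have*

$$\operatorname{tr}(\mathbf G\boldsymbol\Xi)=\|\mathbf d(\mathbf u)\|^2=\|\mathbf d(\mathbf v)\|^2. \tag{5.5}$$

*Proof:* By (5.3), the $n\times(q+s)$ matrix $[\mathbf M(\mathbf c_i)|\mathbf S]$ has dependent columns. Hence $\dim\mathcal U\ge(s+1)m$. We count the linear conditions imposed on $(\mathbf u,\mathbf v)$.

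Let $\mathcal V$ be the orthogonal complement of the columns of $\mathbf S$. It has dimension $q+s$. The $s$ rows of $\sum\mathbf f_i\mathbf u_i^{\mathrm T}$ lie in $\mathcal V$, so $\mathbf u\in\mathcal U_0$ amounts to at most $s(q+s)$ conditions.

Corresponding rows of the three matrices $\sum_ic_{ik}\mathbf f_i\mathbf v_i^{\mathrm T}$ form a triple in the kernel of

$$\mathcal V^3\to\mathbb R^q,\qquad(\mathbf w_1,\mathbf w_2,\mathbf w_3)\mapsto\textstyle\sum_k\mathbf M_k^{\mathrm T}\mathbf w_k .$$

This map is onto. Otherwise there is $\mathbf b\ne\mathbf 0$ for which all three $\mathbf M_k\mathbf b$ lie in the column space of $\mathbf S$. As $s\le2$, this gives $\mathbf M(\mathbf c)\mathbf b=\mathbf 0$ for some $\mathbf c\ne\mathbf 0$, contrary to (3.1). The kernel thus has dimension $2q+3s$, and (i) imposes at most $s(2q+3s)$ conditions on $\mathbf v$.

Property (ii) adds at most $e(e+2s)$ conditions. Property (iii) adds at most $2m$, since both sides are orthogonal to $\mathbf c_i$. The solution space therefore has dimension at least

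$$2(s+1)m-s(q+s)-s(2q+3s)-e(e+2s)-2m=sq-6s^2-e(e+2s),$$

which is positive by (2.1).

It remains to prove (5.5). Let $\mathbf g_{ih}$ and $\mathbf g'_{hi}$ be the vectors in $\mathbb R^3$ with entries $\mathbf u_i^{\mathrm T}\mathbf M_k\mathbf b_h$ and $\mathbf v_h^{\mathrm T}\mathbf M_k\mathbf b_i$, respectively. Expanding the trace gives

$$\operatorname{tr}(\mathbf G\boldsymbol\Xi)=\sum_{i,h}\det[\,\mathbf c_i\,|\,\mathbf g_{ih}\,|\,\mathbf g'_{hi}\,].$$

By (5.3) and the definition of $\mathcal U$, both vectors are orthogonal to $\mathbf c_i$ and to $\mathbf c_h$. For $i\ne h$ they are therefore parallel, and the determinant vanishes. For $i=h$, property (iii) shows that the determinant equals $\|\mathbf d_i(\mathbf u)\|^2=\|\mathbf d_i(\mathbf v)\|^2$. □

The next lemma is where the quaternions enter. Its proof is given at the end of the section. The norm of a family of matrices is the square root of the sum of squares of all their entries.

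**Lemma 5.3.** *Let $\mathbf M$ be as in (5.2). Let $\mathbf P_j$ and $\mathbf Q_{jk}=\mathbf Q_{kj}$ be $q\times n$ matrices such that $(\mathbf P_1,\mathbf P_2,\mathbf P_3)$ and each triple $(\mathbf Q_{1k},\mathbf Q_{2k},\mathbf Q_{3k})$ satisfy the two equations in (5.4). Suppose the lower right $e\times(e+2s)$ block of $\mathbf G=\sum_j\mathbf Q_{jj}$ is zero. Then $\boldsymbol\Xi=\sum\varepsilon_{jkl}\mathbf M_l\mathbf P_j\mathbf M_k$ satisfies*

$$|\operatorname{tr}(\mathbf G\boldsymbol\Xi)|\le\kappa\,\eta^3\,\|\mathbf P\|\,\|\mathbf Q\|,$$

*where $\kappa>0$ depends only on $q$ and $s$.*

**Theorem 5.4.** *Assume $s\in\{1,2\}$ and (2.1). Draw $\mathbf N$ uniformly from the cube $[0,1]^{3nq}$. The probability that the triple (5.2) has rank at most $2q-s$ is at most $C\sqrt\eta$, where $C$ depends only on $q$ and $s$. In particular, $(2q-2s)\times q\times3$ arrays have a typical rank larger than $2q-s$.*

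*Proof:* By (F3), we may select a solution of (5.3), with the required properties, as a semialgebraic function of $\mathbf M\in\mathcal D^*$. Extend it by zero outside $\mathcal D^*$. For fixed $\eta$, let $K(\mathbf N)$ be the sum of the absolute values of all partial derivatives of all $c_{ij}$ with respect to the entries of $\mathbf N$.

Each $c_{ij}$ takes values in $[-1,1]$. Along coordinate lines it has a bounded number of monotone pieces, and the bound does not depend on $\eta$. Integrating first along these lines gives

$$\int_{[0,1]^{3nq}}K(\mathbf N)\,d\mathbf N\le C_1, \tag{5.6}$$

with $C_1$ independent of $\eta$.

By Lemma 5.1 and (F3), for almost every $\mathbf N$ with $\mathbf M\in\mathcal D$, the triple $\mathbf M$ is an interior point of $\mathcal D^*$ at which the selection is $C^1$. Fix such an $\mathbf N$. Let a dot denote the derivative with respect to one entry of $\mathbf N$. From (5.3),

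$$\eta\dot{\mathbf N}(\mathbf c_i)\mathbf b_i+\mathbf M(\dot{\mathbf c}_i)\mathbf b_i+\mathbf M(\mathbf c_i)\dot{\mathbf b}_i=\dot{\mathbf S}\mathbf f_i+\mathbf S\dot{\mathbf f}_i .$$

Take any $\mathbf u\in\mathcal U_0$, premultiply by $\mathbf u_i^{\mathrm T}$, and sum over $i$. The last three terms drop out, which leaves

$$\eta\sum_j\operatorname{tr}\big(\dot{\mathbf N}_j\mathbf P_j(\mathbf u)\big)=-\sum_i\mathbf d_i(\mathbf u)^{\mathrm T}\dot{\mathbf c}_i .$$

As the entry of $\mathbf N$ varies, the left side runs through $\eta$ times the entries of the $\mathbf P_j(\mathbf u)$. Hence

$$\eta\|\mathbf P(\mathbf u)\|\le K(\mathbf N)\,\|\mathbf d(\mathbf u)\|\qquad\text{for all }\mathbf u\in\mathcal U_0. \tag{5.7}$$

Now take $\mathbf u,\mathbf v$ from Lemma 5.2, and put

$$\mathbf Q_{jk}=\mathbf P_j(\mathbf v^{(k)})=\sum_ic_{ij}c_{ik}\mathbf b_i\mathbf v_i^{\mathrm T}.$$

Since the $\mathbf c_i$ are unit vectors, $\sum_j\mathbf Q_{jj}=\mathbf G$ and $\sum_k\|\mathbf d(\mathbf v^{(k)})\|^2=\|\mathbf d(\mathbf v)\|^2$. Applying (5.7) to each $\mathbf v^{(k)}$ gives

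$$\eta\|\mathbf Q\|\le K(\mathbf N)\,\|\mathbf d(\mathbf v)\|. \tag{5.8}$$

The common value $\Delta=\|\mathbf d(\mathbf u)\|=\|\mathbf d(\mathbf v)\|$ is nonzero. Otherwise (5.7) and (5.8) would give $\mathbf P(\mathbf u)=\mathbf O$ and $\mathbf Q=\mathbf O$. The independence of the $\mathbf b_i\mathbf c_i^{\mathrm T}$ would then force $\mathbf u=\mathbf v=\mathbf 0$.

By (5.4) and Lemma 5.2, the hypotheses of Lemma 5.3 hold. Together with (5.5), (5.7), and (5.8), that lemma yields

$$\Delta^2=\operatorname{tr}(\mathbf G\boldsymbol\Xi)\le\kappa\eta^3\|\mathbf P(\mathbf u)\|\,\|\mathbf Q\|\le\kappa\eta\,K(\mathbf N)^2\Delta^2 .$$

Thus $K(\mathbf N)\ge(\kappa\eta)^{-1/2}$ for almost every $\mathbf N$ with $\mathbf M\in\mathcal D$. By (5.6), these $\mathbf N$ have volume at most $C_1\sqrt{\kappa\eta}$. For small $\eta$ this is less than 1, so the triples of rank larger than $m$ have positive volume. □

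*Proof of Lemma 5.3:* We may assume $\|\mathbf P\|=\|\mathbf Q\|=1$. Repeated indices are summed, and the constants in $O(\cdot)$ depend only on $q$ and $s$. Split rows and columns after the first $q-e$. Blocks are indicated by superscripts, with $\bullet$ standing for a whole block row or block column.

Put $\mathbf E=\mathbf N_j\mathbf P_j$ and $\mathbf F=\mathbf P_j\mathbf N_j$. In blocks, (5.4) reads

$$\mathbf H_j\mathbf P_j^{1\bullet}=-\eta\mathbf E^{1\bullet},\qquad\mathbf E^{2\bullet}=\mathbf O,\qquad\mathbf P_j^{\bullet1}\mathbf H_j=-\eta\mathbf F^{\bullet1},\qquad\mathbf F^{\bullet2}=\mathbf O. \tag{5.9}$$

From (5.1) we have $\varepsilon_{jkl}\mathbf H_l=-\mathbf H_k\mathbf H_j-\delta_{jk}\mathbf I$ and $\varepsilon_{jkl}\mathbf H_k=-\mathbf H_j\mathbf H_l-\delta_{jl}\mathbf I$. Therefore

$$\varepsilon_{jkl}\mathbf H_l\mathbf P_j^{1\bullet}=\eta\mathbf H_k\mathbf E^{1\bullet}-\mathbf P_k^{1\bullet},\qquad\varepsilon_{jkl}\mathbf P_j^{\bullet1}\mathbf H_k=\eta\mathbf F^{\bullet1}\mathbf H_l-\mathbf P_l^{\bullet1}. \tag{5.10}$$

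Substitute (5.2) in $\boldsymbol\Xi$. By (5.9) and (5.10), the four resulting terms are as follows.

- The term with two factors $\mathbf H$ occupies block $11$, where it equals $\eta\mathbf H_k\mathbf E^{11}\mathbf H_k+\eta\mathbf F^{11}$.
- The term with $\mathbf N_l$ and $\mathbf H_k$ occupies the first block column, where it equals $-\eta\mathbf E^{\bullet1}+O(\eta^2)$.
- The term with $\mathbf H_l$ and $\mathbf N_k$ occupies the first block row, where it equals $-\eta\mathbf F^{1\bullet}+O(\eta^2)$.
- The term with two factors $\mathbf N$ is $O(\eta^2)$.

Since $\mathbf E^{21}$ and $\mathbf F^{12}$ vanish, we obtain

$$\boldsymbol\Xi=\eta\begin{bmatrix}\mathbf T&\mathbf O\\\mathbf O&\mathbf O\end{bmatrix}+O(\eta^2),\qquad\mathbf T=\mathbf H_k\mathbf E^{11}\mathbf H_k-\mathbf E^{11}. \tag{5.11}$$

The matrix $-\mathbf T/4$ is the average of the conjugates of $\mathbf E^{11}$ under the group $\{\pm\mathbf I,\pm\mathbf H_1,\pm\mathbf H_2,\pm\mathbf H_3\}$. So $\mathbf T$ commutes with every $\mathbf H_k$.

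Next consider $\mathbf G$. The equations for $\mathbf Q$ give

$$\mathbf H_j\mathbf Q_{jk}^{1\bullet}=-\eta(\mathbf N_j\mathbf Q_{jk})^{1\bullet},\qquad \mathbf Q_{jk}^{\bullet1}\mathbf H_k=O(\eta). \tag{5.12}$$

Premultiply the first equation by $\mathbf H_k$ and sum over $k$. By (5.1) and the symmetry of $\mathbf Q_{jk}$, this gives

$$\mathbf G^{1\bullet}=\eta\mathbf H_k(\mathbf N_j\mathbf Q_{jk})^{1\bullet}.$$

Postmultiplying the second equation by $\mathbf H_j$ shows in the same way that $\mathbf G^{\bullet1}=O(\eta)$. As $\mathbf G^{22}=\mathbf O$, we have $\mathbf G=O(\eta)$. Now (5.11) yields

$$\begin{aligned}\operatorname{tr}(\mathbf G\boldsymbol\Xi)&=\eta^2\operatorname{tr}\big(\mathbf H_k\mathbf N_j^{1\bullet}\mathbf Q_{jk}^{\bullet1}\mathbf T\big)+O(\eta^3)\\&=\eta^2\operatorname{tr}\big(\mathbf N_j^{1\bullet}\,\mathbf Q_{jk}^{\bullet1}\mathbf H_k\,\mathbf T\big)+O(\eta^3),\end{aligned}$$

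where we used that $\mathbf T$ commutes with $\mathbf H_k$. By (5.12), the last trace is $O(\eta)$. □

## 6. The Typical Rank of $(2q-4)\times q\times3$ Arrays

For $s=1$, Theorem 2.1 follows from Lemma 3.1 and Theorem 5.4. For $s=2$ we need the counterpart of Lemma 3.1. Throughout this section $q\ge5$, $p=2q-4$, and $n=q+4$.

**Lemma 6.1.** *The smallest typical rank of $(2q-4)\times q\times3$ arrays is $2q-2$.*

*Proof:* The set $\mathcal D_{2q-3}$ has dimension at most $(2q-3)(3q-3)<3pq$. It therefore suffices to find a point at which the derivative of (1.1), with $R=2q-2$, is onto.

Given all $\mathbf b_h$ and $\mathbf c_h$, let $\mathcal W_i$ be the space of $q\times3$ matrices $\mathbf W$ such that

$$\mathbf b_i^{\mathrm T}\mathbf W=\mathbf 0,\qquad\mathbf W\mathbf c_i=\mathbf 0,\qquad\mathbf b_h^{\mathrm T}\mathbf W\mathbf c_h=0\ \text{ for all }h .$$

We claim that the sum $\mathcal W_1+\dots+\mathcal W_{q-1}$ is direct for generic $\mathbf b_h,\mathbf c_h$. This says that a certain linear system has only the zero solution, so one example is enough.

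For $h\le q$, let $\mathbf b_h$ be the $h$th unit vector and $\mathbf c_h=(1,\sigma_h,h)^{\mathrm T}$, with distinct $\sigma_h$. For $h>q$, let $\mathbf c_h=(0,0,1)^{\mathrm T}$, and let these $\mathbf b_h$ be a basis of the orthogonal complement of $(1,\dots,1)^{\mathrm T}$ and $(1,2,\dots,q)^{\mathrm T}$.

Let $\mathbf W\in\mathcal W_i$ with $i\le q$. Its row $i$ is zero, and its row $h\neq i$ is a multiple of $\mathbf c_i\times\mathbf c_h$. Its third column is an affine function of $h$ that vanishes at $i$, say $\lambda(h-i)$. So $\mathbf W$ is determined by $\lambda$. Its second column is $-\lambda$ times column $i$ of the skew-symmetric matrix $\boldsymbol\Gamma$ with entries

$$\gamma_{hi}=\frac{(h-i)^2}{\sigma_h-\sigma_i},\qquad h\ne i .$$

Take $\sigma_{2l-1}=l$ and $\sigma_{2l}=l+\delta$. As $\delta\to0$, the matrix $\delta\boldsymbol\Gamma$ tends to a direct sum of nonsingular $2\times2$ blocks, followed by a zero row and column if $q$ is odd. Its first $q-1$ columns are thus independent for small $\delta$. This proves the claim. By symmetry, $\mathcal W_q+\dots+\mathcal W_{2q-2}$ is generically direct too.

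Choose $\mathbf b_h,\mathbf c_h$ for which both sums are direct. Choose vectors $\mathbf a_i$ that span $\mathbb R^{2q-4}$ and satisfy $\sum_{i<q}\mathbf a_i=\sum_{i\ge q}\mathbf a_i=\mathbf 0$. If $\underline{\mathbf E}$ is orthogonal to the image of the derivative, then $\mathbf W_i=\sum_ka_{ik}\mathbf E_k$ lies in $\mathcal W_i$. Both groups of $\mathbf W_i$ sum to zero, so all $\mathbf W_i$ vanish. Hence $\underline{\mathbf E}=\underline{\mathbf O}$. □

**Lemma 6.2.** *Almost every $(2q-4)\times q\times3$ array has rank at most $2q-1$.*

*Proof:* By (F3), it suffices to approximate each $\mathbf M\in\mathcal R$ by triples of rank at most $2q-1$. Since $2q>n$, there is a nonzero pair $(\mathbf y,\mathbf z)$ with $\mathbf M_1\mathbf y=\mathbf M_2\mathbf z$. By (3.1), the vectors $\mathbf y$ and $\mathbf z$ are independent. Put

$$\mathbf S=[\,\mathbf M_1\mathbf y\,|\,\mathbf M_3\mathbf y\,|\,\mathbf M_3\mathbf z\,],$$

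and let $\mathcal W$ be spanned by the columns of $\mathbf S$, $\mathbf M_2\mathbf y$, and $\mathbf M_1\mathbf z$.

Perturb $\mathbf M$, keeping $\mathbf M_1\mathbf y=\mathbf M_2\mathbf z$, so that $\dim\mathcal W=5$. Then $\mathbf M(\mathbf c)$ induces a $(q-1)\times(q-2)$ matrix from $\mathbb R^q/\operatorname{span}(\mathbf y,\mathbf z)$ to $\mathbb R^n/\mathcal W$. This induced matrix can be perturbed freely. We may thus assume that, on each of the planes $c_1=0$ and $c_2=0$, its maximal minors are a basis of the binary forms of degree $q-2$. Indeed, this condition is Zariski open and holds for the standard bidiagonal pencil.

The signed minors define a vector $\mathbf w(\mathbf c)\in\mathcal W^\perp$, homogeneous of degree $q-2$ in $\mathbf c$. On the two planes it is a nonzero normal to the hyperplane $\mathcal W+\mathbf M(\mathbf c)\mathbb R^q$, for all $\mathbf c\ne\mathbf 0$.

For an $n\times3$ matrix $\mathbf B=[\mathbf g_0|\mathbf g_1|\mathbf g_2]$, consider the system

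$$\mathbf M(\mathbf c)\mathbf b=(\mathbf S+\epsilon\mathbf B)\mathbf f. \tag{6.1}$$

After fixing the scales of $\mathbf b$ and $\mathbf c$, it has $n$ equations in $n$ unknowns. For $\epsilon=0$ it has three curves of solutions, parametrized by $\tau\ne0$:

| $\mathbf b$ | $\mathbf c^{\mathrm T}$ | $\mathbf f^{\mathrm T}$ | $\psi(\tau)=\mathbf w(\mathbf c)^{\mathrm T}\mathbf B\mathbf f$ |
|---|---|---|---|
| $\mathbf y$ | $(\tau,0,1)$ | $(\tau,1,0)$ | $\mathbf w(\tau,0,1)^{\mathrm T}(\tau\mathbf g_0+\mathbf g_1)$ |
| $\mathbf z$ | $(0,\tau,1)$ | $(\tau,0,1)$ | $\mathbf w(0,\tau,1)^{\mathrm T}(\tau\mathbf g_0+\mathbf g_2)$ |
| $\mathbf y+\tau\mathbf z$ | $(0,0,1)$ | $(0,1,\tau)$ | $\mathbf w(0,0,1)^{\mathrm T}(\mathbf g_1+\tau\mathbf g_2)$ |

On each curve, the image of the Jacobian is spanned by the columns of $\mathbf S$, the columns of $\mathbf M(\mathbf c)$, and the vectors $\mathbf M_j\mathbf b$. Because $\tau\ne0$, this span contains $\mathbf M_2\mathbf y$ and $\mathbf M_1\mathbf z$. So it is the hyperplane with normal $\mathbf w(\mathbf c)$.

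Near a point of a curve, solve $n-1$ of the equations by the implicit function theorem. The remaining equation, divided by $\epsilon$, reduces at $\epsilon=0$ to a nonvanishing multiple of $\psi(\tau)$. Each simple nonzero real root of $\psi$ therefore gives a real solution of (6.1) with nonsingular Jacobian, for all small $\epsilon\ne0$.

Choose $\mathbf g_0$ orthogonal to neither $\mathbf w(1,0,0)$ nor $\mathbf w(0,1,0)$. The first two polynomials $\psi$ then have degree $q-1$. Their lower coefficients can be prescribed through $\mathbf g_1$ and $\mathbf g_2$, so we give each of them $q-1$ distinct nonzero real roots. Their constant terms are the two coefficients of the third polynomial, which therefore has one simple nonzero root.

We obtain $2q-1$ nonproportional real rank-1 matrices in the inverse image $\Lambda$ under $\mathbf M$ of the column space of $\mathbf S+\epsilon\mathbf B$. This subspace has dimension $2q-1$ and contains the kernel of $\mathbf M$.

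The solutions persist when $\mathbf M$ is replaced by $\mathbf M\circ g^{-1}$ with $g$ close to the identity. This replaces $\Lambda$ by $g\Lambda$, which can be any nearby subspace. By (F2), there are $g$ arbitrarily close to the identity for which $g\Lambda$ is spanned by real rank-1 matrices. For these, $\mathbf M\circ g^{-1}$ has rank at most $2q-1$. □

*Proof of Theorem 2.1:* Put $m=2q-s$. By Lemma 3.1 for $s=1$, and by Lemmas 6.1 and 6.2 for $s=2$, the smallest typical rank is $m$ and no typical rank exceeds $m+1$. By Theorem 5.4, some typical rank exceeds $m$. □

## 7. Discussion

We have shown that a two-valued typical rank $\{m,m+1\}$ does not require $m$ to be a dimension of the array. In the two families of Theorem 2.1, the freedom to enlarge the span of the slices by one or two matrices is not enough to make a decomposition real. Theorem 5.4 also gives a random construction of arrays of the higher rank, which could be used in simulation studies.

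Two ideas from elsewhere lie behind Section 5. The trace in (5.5) is a matrix version of the Poisson brackets on moduli spaces of sheaves on a surface (see Bottacin, 1995). The degeneration (5.2) can be viewed as shrinking the real projective plane, which contains the $\mathbf c_i$, to a point. Points of a plane that are forced to collide lose about one parameter each (Briançon, 1977). Buczyński, Januszkiewicz, Jelisiejew, and Michałek (2019) exploit a loss of this kind to construct $k$-regular maps. Our proofs do not use these results.

The collision picture suggests that, in the worst case, each real component has $p+q$ effective parameters instead of $p+q+1$. If so, then for fixed $\rho\ge1$ and large $q$, arrays of size $(2q-\rho)\times q\times3$ would have more than one typical rank whenever $\rho$ is not divisible by 3. This is only a conjecture. The case $\rho=1$ was known, and Theorem 2.1 proves $\rho=2$ and $\rho=4$. The count in Lemma 5.2 is too weak for $\rho\ge5$.

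Apart from $4\times3\times3$, the small values of $q$ that violate (2.1) remain undecided. We have proved that an optimal CP solution can fail to exist only for $4\times3\times3$ arrays, and there only on an open set. Whether it fails for almost all arrays of rank 6, and whether it fails in the larger sizes of Theorem 2.1, are open questions.
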